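# Graph Neural Networks can Recover the Hidden Features from Two Links per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato (2023) showed that graph neural networks (GNNs) can recover hidden node features from a geometric graph whose degrees grow polynomially. In that model nodes arrive one by one, but the graph is rebuilt after each arrival. We ask what can be recovered when links are never rebuilt: each node links to its $k$ nearest predecessors, and only the final unlabeled digraph is observed. We prove that $k=2$ suffices in every dimension $d\ge2$. With the density, the domain and the arrival order all unknown, a polynomial-time algorithm recovers the features up to similarity with polynomially small error. A GNN with random node features and $O(\log n)$ layers can represent this algorithm. In dimension one, no estimator attains a polynomial rate.

## 1 Introduction

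Many graphs are formed by connecting nodes whose hidden features are close. Sato (2023), building on Hashimoto et al. (2015), proved that GNNs can invert this process even when the density of the features is unknown. The guarantee needs degree $\omega(n^{2/(d+2)}\log^{d/(d+2)}n)$, and Sato points to connectivity as an obstacle to going below $\log n$.

Sato's model has one unusual ingredient. Nodes are generated one at a time, like users joining a social network. This serves only to take a limit, since all edges are recomputed whenever $n$ changes. A social network, however, keeps its old links. Taking the arrivals literally leads to our question:

> *Do the few links that each node makes on arrival determine the hidden features?*

If each node makes two links, the graph is connected and has $2n-3$ edges. It mixes edges of all lengths without marking which are long, and its diameter is logarithmic. We show that it nevertheless determines the features.

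Our contributions are the following.

- For every $d\ge2$ and every fixed $k\ge2$, we recover the density and the features in polynomial time, with error $n^{-c}$ (Theorems 4.2 and 4.3). To our knowledge, this is the first such guarantee for an unknown density from a graph with $O(n)$ edges.
- The estimator can be represented by a GNN of logarithmic depth (Corollary 4.4).
- For $d=1$, the squared error cannot be made smaller than order $1/\log^2 n$ (Theorem 4.5). Polynomial accuracy is therefore possible exactly when $d\ge2$.

## 2 Related Work

### 2.1 Feature Recovery

Recovery from unweighted nearest-neighbor graphs was studied by von Luxburg and Alamgir (2013), Terada and von Luxburg (2014), Hashimoto et al. (2015) and Sato (2023). These guarantees use polynomial degrees. Arias-Castro et al. (2018), Dani et al. (2021) and Huang et al. (2025) treat graphs with a common connection rule, also with growing degrees. None of these works covers links that persist from the time of arrival.

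### 2.2 Growing Nearest-Neighbor Graphs

Our graph is the on-line $k$-nearest-neighbor graph, which goes back to Steele (1989) for $k=1$. It is used for spectral clustering (Pranjić et al., 2026), and navigable small-world indexes approximate it (Malkov et al., 2014). For $k=1$, Aldous (2018) and Lichev and Mitsche (2021) studied its geometry and combinatorics.

The closest inference results also concern $k=1$. Casse (2023) shows that a sibling count depends on the dimension. Brandenberger et al. (2024) search for the first node when positions or edge lengths are supplied. We know of no earlier result that infers the positions.

### 2.3 Borrowed Tools

Exchangeability and localization of ancestral paths appear in Lichev and Mitsche (2021). Descendant counts are a standard proxy for age (Bubeck et al., 2017). Our treatment of hop counts combines concentration (Talagrand, 1995) with isotropy, as in Euclidean first-passage percolation (Howard and Newman, 2001).

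The limiting metric is the one that Alamgir and von Luxburg (2012) found for ordinary nearest-neighbor graphs. Integrating local slopes of the log-density is an idea of von Luxburg and Alamgir (2013). Our last step is Isomap (Tenenbaum et al., 2000).

## 3 Background and Problem Formulation

### 3.1 Assumptions

The integers $d$ and $k\ge2$ are fixed and known. The constant $A\ge2$, the domain and the density are unknown.

**Assumption 1 (Domain).** $\mathcal Z\subset\mathbb R^d$ is compact and convex, has diameter at most $A$, and contains a ball of radius $1/A$.

**Assumption 2 (Graph Generation).** The features $z_1,z_2,\dots$ are i.i.d. with density $p$ on $\mathcal Z$. Node $t$ has an arc to each of its $\min(k,t-1)$ nearest predecessors. We observe the digraph $G_n$ on the first $n$ nodes, arbitrarily relabeled.

**Assumption 3 (Density).** $|\log p|\le A$, $\|\nabla\log p\|\le A$, and $\nabla\log p$ is $A$-Lipschitz.

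Arcs lead from *children* to *parents*. The *descendants* of $v$ are the nodes with a directed path to $v$, including $v$ itself. Their number is the *mass* of $v$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-j})$ for every $j$, with constants depending only on $j,d,k,A$.

The graph is unchanged by similarities, so we add a scale factor to Sato's Procrustes loss.

**Definition 3.1.** For $\hat Z,Z\in\mathbb R^{n\times d}$ and the centering matrix $C_n$, let
$$\operatorname{err}(\hat Z,Z)=\inf_{\alpha\ge0,\;P^\top P=I}\ \frac1n\|\alpha C_n\hat Z-C_nZP\|_F^2 .$$

### 3.2 Graph Neural Networks

As in Sato (2023), aggregation and update functions are arbitrary, and we study expressive power only. Since $G_n$ is acyclic, we let each node aggregate from its parents and, separately, from its children. Its input consists of $n$ and one uniform random number (Sato et al., 2021).

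### 3.3 Where Is the Difficulty?

The first obstacle is that old nodes create shortcuts. A small mass suggests that a node is young, but an old node can have a small mass by chance. We must remove every long arc while keeping the rest locally connected.

The second obstacle is that hop counts on the remaining arcs measure the wrong distance. With $\lambda=p^{1/d}$, they measure
$$d_p(x,y)=\inf_{\gamma}\int_\gamma\lambda\,ds,$$
where $\gamma$ runs over paths in $\mathcal Z$ from $x$ to $y$. This metric does not change when the features are moved by a conformal map. In the plane, that leaves infinitely many degrees of freedom.

The long arcs resolve the second obstacle. Young nodes measure $d_p$ precisely enough that the choices of old nodes reveal how it differs from Euclidean distance.

## 4 Main Results

We recover $d_p$ in Section 4.1, the density in Section 4.2, and the features in Section 4.3. Throughout these sections, Assumptions 1–3 hold and $d\ge2$. We write $c_d=1/(5000d^4)$ and use the parameters
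$$\Lambda=\log n,\qquad J=\lceil\Lambda^{0.9}\rceil,\qquad \sigma=e^{\Lambda^{0.95}},\qquad L=n^{1/(2d+2)},\qquad T=n/L,$$
$$u=T^{-1/d},\qquad h=L^{1/d},\qquad R=hu=n^{-1/(d+1)},\qquad w=\lfloor L^{1/(2d^3)}\rfloor,\qquad \varepsilon=w^{-1/2}.$$
Here $u$ is the spacing of the nodes at time $T$, and $\sigma=n^{o(1)}$ is a slack factor. If any step below is undefined, the algorithm outputs zero.

### 4.1 Young Nodes Reveal a Conformal Metric

**Theorem 4.1.** *Let $\Delta$ be the $d_p$-diameter of $\mathcal Z$. From $G_n$ one can compute in polynomial time a node set $V^*$ and numbers $\hat D(v,v')$ such that, w.o.p., $|V^*|\ge(1-w^{-1/3})n$ and*
$$|\hat D(v,v')-d_p(z_v,z_{v'})/\Delta|\le w^{-1/3}\qquad(v,v'\in V^*).$$

The construction has four steps.

1. A node is *light* if its mass is at most $\Lambda^{5d}L$. A node is *certified* if it starts a path of $J$ arcs that ends at a light node. Let $G^-$ be the undirected graph formed by the arcs that leave certified nodes.
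2. A *hub* is a certified node of mass at least $L/\sqrt w$. The graph $K$ joins hubs at $G^-$-distance at most $\sigma^{2d}$. The graph $H$ joins hubs at $K$-distance at most $h$.
3. A hub is *kept* if more than $T/\sqrt L$ hubs lie within $\varepsilon/R$ steps of it in $H$. A *toll* is a function $\psi$ from the hubs to $[1,\sigma^{3d}]$ with $\sum(\psi-1)\le T/\sqrt L$. A step out of $v$ costs $\psi(v)$. For kept hubs $x,y$, let $D(x,y)$ be the maximum, over tolls, of the cheapest cost of an $H$-path from $x$ to $y$.
4. Let $V^*$ consist of the descendants and the parents of kept hubs. Represent each such node by one such hub, and put $\hat D=D/\max D$.

Step 3 is a linear program: maximize $\pi(y)-\pi(x)$ over tolls $\psi$ and potentials $\pi$ with $\pi(v')-\pi(v)\le\psi(v)$ along the edges of $H$.

*Proof sketch.* One old node may be light, but $J$ consecutive old nodes are not all light. Hence $G^-$ has only short edges. Second parents join neighboring families of descendants, which makes $K$ locally connected. Concentration and isotropy then make $H$ nearly a threshold graph away from the boundary. The tolls remove any shortcuts along the boundary. Appendix A gives the full proof.

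### 4.2 Old Nodes Reveal the Density

**Theorem 4.2.** *One can compute in polynomial time a node $o\in V^*$ and a function $\hat f$ on $V^*$ such that, w.o.p.,*
$$\max_{v\in V^*}\Big|\hat f(v)-\frac1d\log\frac{p(z_v)}{p(z_o)}\Big|\le n^{-c_d}.$$

Put $q=w^{-1/360}$, $\eta=q^{16}$ and $\rho=q^{40}$. A *stride* is an ordered pair $(x,y)$ in $V^*$ with $\eta/2\le\hat D(x,y)\le2\eta$. A *wedge* is a triple $(v,a,b)$ in $V^*$ with arcs $v\to a\to b$ and no arc $v\to b$. Since $b$ is older than $v$, every wedge satisfies
$$\|z_v-z_a\|\le\|z_v-z_b\|.\tag{1}$$
A wedge is *admissible* for the stride $(x,y)$ if

- $\hat D(x,a)\le\Lambda q\eta$,
- $\hat D(v,a),\hat D(v,b),\hat D(a,b)\in[\rho/\Lambda,\Lambda\rho]$, and
- $\hat D(a,y)-\hat D(b,y)\ge(1-\Lambda q)\hat D(a,b)$.

Define
$$g(x,y)=\min_{\text{admissible }(v,a,b)}\ \frac{2\hat D(x,y)}{\hat D(a,b)}\log\frac{\hat D(v,b)}{\hat D(v,a)} .\tag{2}$$
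Choose any $o\in V^*$. Let $\hat f(v)$ be the sum of $g$ along a chain with the fewest strides from $o$ to $v$.

*Proof sketch.* If $v$ is equally far from $a$ and $b$ in Euclidean distance, then in $d_p$ it is farther from the one with higher density. By (1), every admissible wedge gives an approximate upper bound on the slope of $\log p$. Near-ties in (1) make the bound tight. Appendix B gives the full proof.

### 4.3 Two Links per Node Suffice for the Hidden Features

**Theorem 4.3.** *For every $d\ge2$ and $k\ge2$, a polynomial-time algorithm maps $G_n$ to a matrix $\hat Z$ such that, w.o.p.,*
$$\operatorname{err}(\hat Z,Z)\le n^{-c_d}.$$

The algorithm gives each stride $(x,y)$ the length $\hat D(x,y)e^{-\hat f(x)}$. It computes shortest paths, symmetrizes the distances, and applies classical multidimensional scaling. Nodes outside $V^*$ are placed at the origin. The proof is in Appendix B.

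**Corollary 4.4.** *There are GNNs with $O(\log n)$ layers, independent of $p$ and $\mathcal Z$, whose outputs almost surely satisfy $\operatorname{err}(\hat Z,Z)\le n^{-c_d}$ for all large $n$.*

*Proof.* We use the standard gathering argument (Loukas, 2020). By (3) in Appendix A, with probability $1-O(n^{-2})$ every directed path has at most $\lceil20k\log n\rceil$ arcs. Every node has a directed path to the first node, so the diameter is $O(\log n)$. The random inputs serve as identifiers. Nodes exchange lists of arcs until each knows $G_n$. Each then runs the algorithm, breaking ties by identifier, and outputs its own row. Borel–Cantelli completes the proof. ∎

### 4.4 The Line Is an Exception

**Theorem 4.5.** *Let $d=1$ and fix $k$. There is $c>0$ such that, for all large $n$ and every estimator, some model satisfying Assumptions 1–3 has*
$$\Pr[\operatorname{err}(\hat Z,Z)\ge c/\log^2n]\ge1/3 .$$
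*This holds even if the arrival order is revealed.*

*Proof sketch.* Distorting the interval by $x\mapsto x+\delta x^2$ changes the parents of node $t$ with probability $O(\delta/t)$. For $\delta$ of order $1/\log n$, the whole graph is likely to be unchanged. Appendix C gives the full proof.

## 5 Conclusion

In every dimension above one, the two links that a node makes on arrival are enough to recover the hidden features. Short links determine a conformal metric, and long links determine the conformal factor. Whether a single link per node suffices remains open.

## A Proof of Theorem 4.1

Constants $c,C>0$ depend only on $d,k,A$, and $n$ is large. We write $X\lesssim Y$ for $X\le\sigma^CY$, and $\tilde O(Y)$ for a quantity whose absolute value is $\lesssim Y$. We identify nodes with their features.

We use two consequences of convexity. For $x\in\mathcal Z$ and $r\le A$, the set $\mathcal Z\cap B(x,r)$ contains a ball of radius $cr$. The part of a convex body within distance $r$ of its boundary has volume at most $r$ times its surface area.

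In Appendices A and B, nodes are born according to a Poisson process on $\mathcal Z\times[0,n]$ with intensity $p(z)\,dz\,dt$. With probability at least $c/\sqrt n$ there are exactly $n$ nodes, and conditioning on this gives the original model. Every w.o.p. statement therefore transfers.

### A.1 Directed Paths Are Short

**Lemma A.1.** *Number the nodes in order of arrival, and let $N\ge3$. With probability at least $1-Ce^{-c\log^2N}$, the following hold for all $t$. Every path from node $t$ has at most $\log^2(N+t)$ arcs. Every path whose arcs leave nodes of index at least $t$ has Euclidean length at most $C\log^3(N+t)\,t^{-1/d}$.*

*Proof.* Fix $t=t_0>t_1>\dots>t_m$. The event $t_0\to\dots\to t_j$ is invariant under permutations of the first $t_j-1$ points. Given this event, the arc $t_j\to t_{j+1}$ therefore has probability at most $k/(t_j-1)\le k/t_{j+1}$. Summing over the indices gives
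$$\Pr[\text{some path from }t\text{ has }m\text{ arcs}]\le\frac{(k(1+\log t))^m}{m!}.\tag{3}$$
By a binomial tail bound, node $t$ has an arc longer than $(\log^2(N+t)/t)^{1/d}$ with probability at most $Ce^{-c\log^2(N+t)}$. Take a union bound over $t$ in both estimates. To bound the length of a path, split its arcs according to the range $[2^it,2^{i+1}t)$ that contains their tail, and sum over $i$. ∎

The following properties hold w.o.p.

- **(R1)** For $x\in\mathcal Z$ and a time interval $I$, at most $C(|I|r^d+\Lambda^2)$ nodes are born in $B(x,r)$ during $I$. At least $c|I|r^d$ are born there if $r\le A$ and $|I|r^d\ge\Lambda^2$.
- **(R2)** Every directed path has at most $2\Lambda^2$ arcs. If its arcs leave nodes born at time $t\ge1$ or later, its length is at most $\Lambda^4t^{-1/d}$.
- **(R3)** Every node has at most $\Lambda^{5d}$ children. Every node born after time $T$ is light.
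- **(R4)** For $t\ge1$ and $r\ge t^{-1/d}$, a ball of radius $r$ contains at most $\sqrt\sigma\,tr^d$ nodes that reach a node born before $t$ in at most $J$ arcs.

Property (R1) is Chernoff's bound on a net, and (R2) follows from Lemma A.1 with $N=n$. For (R3), use (R2) to localize the descendants, or the children born in one dyadic time interval, and count them by (R1). For (R4), stop each path at its first node born before $t$. Count these nodes by (R1) and (R2), and use $(J+1)\Lambda^{5dJ}=\sigma^{o(1)}$.

### A.2 Certified Nodes Are Young

**Lemma A.2.** *Let $B(x,r)\subset\mathcal Z$, $sr^d\le1$ and $nr^d\ge\sigma$. There is an event of probability at least $1-e^{-c\Lambda^{1/3}}$, determined by the births in $B(x,r)$ after time $s$, with the following property. If the event occurs and the only node in $B(x,r)$ at time $s$ is at $x$, then this node has mass at least $nr^de^{-\Lambda^{3/4}}$.*

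*Proof.* For $1\le j\le\Lambda^{1/3}$, put $r_j=re^{-j\Lambda^{1/3}}$ and $t_j=r_j^{-d}$. Then $2s\le t_j\le n/\sqrt\sigma$. Let $S_j=B(x,3r_j)\setminus B(x,3r_{j+1})$. Let $B_j\subset S_j$ be a ball of radius $r_j/10$ whose center is at distance $r_j$ from $x$. Counting only births after $s$, say that trial $j$ *succeeds* if:

1. by time $t_j$, the ball $B_j$ has received at least $M$ nodes and $S_j\setminus B_j$ has received none;
2. in the graph grown from the nodes of $B_j$ alone, every nearest-parent path, stopped on reaching one of the first $M$ nodes, has length at most $r_j/40$;
3. the concentric ball of radius $r_j/20$ receives at least $cnr_j^d$ nodes.

Apply Lemma A.1 to the rescaled ball $B_j$, choosing first $N$ and then $M$ to be large constants. Condition 2 then has probability at least $1/2$, whatever the birth times. Condition 1 has probability at least $c$, and condition 3 has probability $1-o(1)$. Each trial thus succeeds with probability at least $c$, independently of the others.

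Our event is that some trial succeeds and that, for every $j$, no node is born in $B(x,3r_{j+1})$ during $(s,t_j]$. It fails with probability at most $(1-c)^{\lfloor\Lambda^{1/3}\rfloor}+C\Lambda^{1/3}e^{-d\Lambda^{1/3}}$.

Suppose it occurs and trial $j$ succeeds. The first node of $B_j$ has $x$ as its nearest parent, and the next $M-1$ have their nearest parents in $B_j$. Take a path as in condition 2 that starts in the concentric ball. Each node on it is at least $r_j/40$ from the complement of $B_j$, so its arcs are arcs of the full graph. All nodes counted in condition 3 therefore descend from $x$. ∎

**Lemma A.3.** *W.o.p., every certified node is born after time $T/\sigma$. Consequently, edges of $G^-$ have length at most $\sigma u$, and the descendants of a certified node are certified and lie within $\sigma u$ of it.*

*Proof.* Descendants of light nodes are light. This gives the claim that descendants of certified nodes are certified. The distance claims will follow from (R2).

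Let $\Theta=e^{\Lambda^{0.9}}$, and divide time at $\Theta,\Theta^2,\dots$. A certified node born before $T/\sigma$ starts a path of $J+1$ light nodes. Some $m=\lceil\Lambda^{0.8}/2\rceil$ consecutive nodes on this path are born in one interval, whose right end $s$ is at most $\Theta T/\sigma$. By (R2), they lie in a ball of radius $\Lambda^4(\Theta/s)^{1/d}$.

Fix $s$ and put $r=s^{-1/d}\Theta^{-2}$. Call a node $x$ born by time $s$ *isolated* if $B(x,r)\subset\mathcal Z$ and this ball contains no other node at time $s$. Fix a ball $B$ of radius $2\Lambda^4(\Theta/s)^{1/d}$. While $3B$ holds at most $\Lambda^{5d}\Theta$ nodes, births in $2B$ within distance $r$ of an earlier node or of $\partial\mathcal Z$ occur at rate at most
$$C\Lambda^{5d}\Theta r^d+Cr\big(\Lambda^4(\Theta/s)^{1/d}\big)^{d-1}\le\Theta^{-1/2}/s .$$
By (R1) and a Poisson tail bound, w.o.p. there are at most $\Lambda^{0.2}$ such births by time $s$. Each makes at most $C$ nodes non-isolated, because nodes that are still isolated are $r$-separated. A union bound over a net of balls shows that w.o.p. every path of $m$ nodes as above has at least $m/2$ isolated nodes.

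Condition on the process up to time $s$. There are at most $Cnk^m$ paths with $m$ nodes. Apply Lemma A.2 with radius $r/2$ to the isolated nodes of one path. The resulting events are independent, and each forces a mass of at least
$$2^{-d}L\sigma\,\Theta^{-2d-1}e^{-\Lambda^{3/4}}>\Lambda^{5d}L .$$
So all $m$ nodes are light with probability at most $\exp(-c\Lambda^{0.8+1/3})$. This survives the union bound over paths and over $s$. ∎

### A.3 Nearby Hubs Are Connected

**Lemma A.4.** *Delete at most $b$ cells from a grid box of dimension $d\ge2$ whose sides all exceed $b$. Then some connected set of remaining cells contains all but at most $b^d$ cells of the box.*

*Proof.* Take the union of the axis-perpendicular slices that contain no deleted cell. Such slices exist in every direction, and slices of different directions meet, so the union is connected. Each coordinate of a cell outside the union takes one of at most $b$ values. ∎

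**Lemma A.5.** *The following hold w.o.p.*

*(a) Every point of $\mathcal Z$ is within $\sigma u$ of a hub. All but $\tilde O(n/\sqrt w)$ nodes descend from a hub.*

*(b) Two hubs within $5\sigma u$ of each other, and at least $\sigma^2u$ from $\partial\mathcal Z$, are adjacent in $K$.*

*Proof.* Call a node *good* if it starts a path of $J$ arcs that ends at a node born after $T$, and *bad* otherwise. This status is determined at birth. Good nodes are certified by (R3). Bad nodes are counted by (R4) with $t=T$.

The *root* of a node is the first bad node on its nearest-parent path. The *founder* of a good node is the node just before the root on this path. By (R2), both lie within $\Lambda^4u$ of the node.

(a) The ball $B(x,u)$ contains at least $cL$ good nodes. By (R3) and (R4), they have $\tilde O(1)$ founders, so one of these founders is a hub. In all of $\mathcal Z$ there are $\tilde O(T)$ bad nodes and founders. A founder that is not a hub has fewer than $L/\sqrt w$ descendants. This proves (a).

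(b) Fix a cube $Q\subset\mathcal Z$ of side $100\sigma u$ centered on the lattice $u\mathbb Z^d$. By Lemma A.3 and a union bound, it suffices to join any two hubs whose descendants all lie in $Q$.

*Step 1: at some late time, colors rarely meet.* At time $t$, color the existing nodes by the finest partition in which each node has the color of its root, and each good node of $Q$ has the color of its second-nearest parent. Let $\beta\le C\sigma^{d+1/2}$ be the number of bad nodes in $2Q$. All roots involved in merging colors lie in $2Q$. Hence two nodes of $Q$ with the same color are at $G^-$-distance at most $4\Lambda^2(\beta+1)$.

A birth in $Q$ after time $T$ is a *bridge* if its two nearest predecessors have different colors. Each good bridge merges two colors of bad nodes of $2Q$. So there are at most $\beta$ good bridges, and at most $2\beta$ bridges in all.

Let $X_t$ be the volume of the set of points of $Q$ whose two nearest nodes at time $t$ have different colors. Bridges occur at rate at least $cX_t$. If $N_t$ counts them, then $\exp(c'\int_T^tX_s\,ds-N_t)$ is a supermartingale for a small constant $c'$. Markov's inequality gives $\int_T^nX_s\,ds\lesssim1$ w.o.p. We can therefore fix a time
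$$t\in[(1-1/w)n,\,n]\quad\text{with}\quad X_t\lesssim w/n .\tag{4}$$

*Step 2: few cells see two colors.* Divide $Q$ into cubic cells of side $\zeta\asymp(\Lambda^2/n)^{1/d}$, grouped into blocks of $w^d$ cells. By (R1), we can choose $\zeta$ so that each cell contains a node born before $n/2$.

The *star* of a cell is the union of the segments from its center to the centers of face-adjacent cells and to all nodes ever born in it. Put $\xi=\zeta/w^d$. A cell is *degenerate* if some point of its star has three nodes within distance $2\sqrt d\,\zeta$ whose distances from that point differ by at most $\xi$.

Each segment is covered by $Cw^d$ balls of radius $\xi$. For the center of one such ball, the expected number of nearby triples whose distances agree up to $3\xi$ is at most $C\Lambda^6w^{-2d}$. The same bound holds if one of the three nodes is the endpoint of the segment. A star has $O(\Lambda^2)$ segments on average, so by the Mecke formula a cell is degenerate with probability at most $C\Lambda^8w^{-d}$. These events have dependence range $C\zeta$. Splitting the cells into $C$ independent classes shows that w.o.p. each block has at most $\Lambda^9$ degenerate cells.

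Call a cell *mixed* if, at time $t$, the nodes nearest to the points of its star do not all have the same color. The star is connected, so it then contains a point $y$ with two equidistant nearest nodes of different colors. If the cell is not degenerate, all of $B(y,\xi/2)\cap Q$ contributes to $X_t$. By (4), the number of mixed nondegenerate cells is at most $CX_t/\xi^d\lesssim w^{d^2+1}$.

*Step 3: one color dominates.* An unmixed cell has a single color, shared by its nodes at time $t$ and by adjacent unmixed cells. Call a block *clean* if all its mixed cells are degenerate. By Lemma A.4, all but $\Lambda^{9d}$ cells of a clean block are unmixed and have one color. Applying that lemma to two adjacent clean blocks shows that their colors agree.

The cube $Q$ has at least $w^{2d^2-1}$ blocks per side, and only $\tilde O(w^{d^2+1})$ blocks are not clean. Apply Lemma A.4 to the grid of blocks. All but $\tilde O(w^{d^3+d})$ blocks are clean and share a color. There are $\tilde O(L)$ cells, each with $\tilde O(1)$ nodes. Including births after $t$, the number of nodes of $Q$ without this color is
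$$\tilde O\big(L/w^d+w^{d^3+2d}+L/w\big)=\tilde O(L/w).$$
Each of our two hubs has at least $L/\sqrt w$ descendants in $Q$, so each has a descendant of this color. Their $G^-$-distance is thus at most $4\Lambda^2(\beta+2)\le\sigma^{2d}$. ∎

### A.4 Hop Counts Are Isotropic

For points $x,y$, let $\tau(x,y)$ be the $K$-distance between the hubs nearest to them. This is a pseudometric. Edges of $K$ have length at most $\bar u=\sigma^{2d+1}u$. Lemma A.5 gives
$$\|x-y\|/\bar u-1\le\tau(x,y)\le1+\|x-y\|/u ,\tag{5}$$
where the upper bound requires both points to be at least $2\sigma^2u$ from the boundary.

Call a configuration *regular* if it satisfies (R1)–(R4) and the conclusions of Lemmas A.3 and A.5. We also allow images of such configurations under similarities of ratio in $[e^{-A},e^A]$, which changes the length bounds only by constant factors. Put $\ell=R/w^2$ and $W=B(0,\sigma^{6d}R)$, and tile space by cubes of side $\ell$.

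**Lemma A.6.** *Let $\|y\|\le\sigma^{3d}R$, and let $\omega$ be regular with a domain containing $W$. There is a set $I$ of $\tilde O(w^2)$ tiles in $W$ such that, for every regular $\omega'$ with a domain containing $W$,*
$$\tau_{\omega'}(0,y)-\tau_\omega(0,y)\lesssim \frac h{w^2}\,\#\{\text{tiles of }I\text{ on which }\omega\ne\omega'\}+w^{2d}.$$

*Proof.* Take a shortest $K$-path for $\tau_\omega(0,y)$. By (5), its Euclidean length is at most $C\sigma^{5d+1}R$. Let $I$ consist of the tiles within $\sigma\ell$ of its vertices. Then $|I|\lesssim R/\ell=w^2$.

Call a node *ancient* if it is born before $\ell^{-d}$. Call it *exposed* if, in $\omega$, it reaches an ancient node in at most $J$ arcs. By (R4), $W$ contains $\tilde O(w^{2d})$ exposed nodes.

Suppose that the configurations agree on $B(x,\sigma\ell)$, where $x$ is a vertex of the path. By (R2), non-ancient nodes of $B(x,\sigma\ell/2)$ have the same parents in both. Non-ancient nodes of $B(x,\sigma\ell/4)$ then have the same mass in both. Suppose also that no exposed node lies within $C\bar u$ of $x$. Then all nodes within that distance have the same parents, certification and hub status in both configurations. The $K$-edges of $\omega$ at $x$ therefore persist in $\omega'$.

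Draw a ball of radius $2\sigma\ell$ about each tile of $I$ on which the configurations differ, and a ball of radius $C\bar u$ about each exposed node of $W$. Follow the path. From a vertex outside all these balls, take the next edge, which persists. From a vertex inside a ball, jump to the vertex after the path's last visit to that ball, or to the final vertex. By (5), this jump costs $\tilde O(\ell/u)=\tilde O(h/w^2)$ in $\omega'$ for a ball of the first kind, and $\tilde O(1)$ for a ball of the second kind. Each ball is used at most once, and the two endpoints cost $\tilde O(1)$. ∎

Call a point $x$ *deep* if $B(x,\sigma^{7d}R)\subset\mathcal Z$.

**Lemma A.7.** *There is a deterministic $r_*\in[R/2,\,2\sigma^{2d+1}R]$ such that w.o.p., for all deep $x$ and all $y\in\mathcal Z$,*
$$\lambda(x)\|x-y\|\le(1-\varepsilon)r_*\ \Longrightarrow\ \tau(x,y)\le h\ \Longrightarrow\ \lambda(x)\|x-y\|\le(1+\varepsilon)r_* .$$

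*Proof.* The *reference model* has the uniform density on the ball of unit volume centered at $0$. For $r\le\sigma^{3d}R$, let $m(r)$ be a median of $\tau(0,re_1)$ in this model.

Talagrand's inequality states that, on a product space, $\Pr[\mathcal A]\Pr[d_T(\omega,\mathcal A)\ge s]\le e^{-s^2/4}$, where
$$d_T(\omega,\mathcal A)=\sup_{a\ge0,\ \|a\|_2\le1}\ \inf_{\omega'\in\mathcal A}\ \sum_ia_i\mathbf 1[\omega_i\ne\omega_i'] .$$
Take the tiles as coordinates and $a=\mathbf 1_I/\sqrt{|I|}$. Note that $w^{2d}\le h/w$. By Lemma A.6, for a large constant $C$ and any $b$, a regular configuration with $\tau\le b$ has $d_T\ge\Lambda$ from the regular configurations with $\tau\ge b+\sigma^Ch/w$. Setting either threshold equal to the median shows that, w.o.p.,
$$\tau(0,re_1)=m(r)+\tilde O(h/w).$$
Together with (5), this gives
$$|m(r)-m(r')|\le|r-r'|/u+\tilde O(h/w).\tag{6}$$

In the general model, fix a deep $x$ and a point $y$ with $r=\lambda(x)\|x-y\|\le\sigma^{3d}R$. Apply a similarity of ratio $\lambda(x)$ that sends $x$ to $0$ and $y$ to $re_1$. The image process has intensity $1+\tilde O(R)$ on $W$. Since $nR^{d+1}=1$, it can be coupled with the reference model so that w.o.p. they differ in only $\tilde O(1)$ nodes of $W$. Lemma A.6, applied in both directions, gives
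$$\tau(x,y)=m(\lambda(x)\|x-y\|)+\tilde O(h/w).\tag{7}$$
By (5), (6) and a union bound over a $u$-net, this holds for all such pairs at once.

Let $r<r'\le\sigma^{3d}R$. In the reference model, a shortest path for $\tau(0,r'e_1)$ has a vertex within $\bar u$ of the sphere of radius $r$. Split the path there, and apply (7) to the first part and (5) to the second. We obtain
$$m(r')-m(r)\ge(r'-r)/\bar u-\tilde O(h/w).\tag{8}$$
By (5) and (6), some $r_*$ in the stated range has $m(r_*)=h+\tilde O(h/w)$. The quantity $\varepsilon r_*/\bar u$ exceeds every term of order $\tilde O(h/w)$. So (7) and (8) prove both implications when $r\le\sigma^{3d}R$. For larger $r$, (5) gives $\tau>h$. ∎

### A.5 Tolls Remove the Boundary Effect

*Proof of Theorem 4.1.* W.o.p., only $\tilde O(nR)=\tilde O(T/L)$ nodes lie within $2\sigma^{7d}R$ of the boundary. The deep points form a convex set. By Lemma A.7, the hubs nearest to two deep points $x,y$ are at $H$-distance at most $1+C\|x-y\|/r_*$.

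By Lemma A.5(a), a deep hub therefore has at least $c(\varepsilon/(\sigma u))^d>T/\sqrt L$ hubs within $\varepsilon/R$ steps, and it is kept. Conversely, every kept hub is within $\varepsilon/R$ steps of a deep hub. These steps have total length $\tilde O(\varepsilon)$, and cost $\tilde O(\varepsilon/r_*)$ under any toll. We claim that, for kept hubs,
$$r_*D(x,y)=d_p(x,y)+\tilde O(\varepsilon).\tag{9}$$

*Lower bound.* Put $\psi=1$ on deep hubs and $\psi=\sigma^{3d}$ on the others. This is a toll. A step from a deep hub has $d_p$-length at most $(1+2\varepsilon)r_*$. Any step has $d_p$-length at most $Ch\bar u\le\sigma^{3d}r_*$. Hence $d_p\le(1+2\varepsilon)r_*D$.

*Upper bound.* By the preceding remarks we may assume that $x,y$ are deep. Fix a toll $\psi$. On a $d_p$-geodesic, mark points $y_0=x,\dots,y_N=y$ at spacing at most $(1-C_1\varepsilon)r_*$, with $Nr_*\le d_p(x,y)+O(\varepsilon)$.

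Let $Y$ be uniform in the ball of radius $1/(2A)$ concentric with the ball of Assumption 1. Put $y_i'=(1-\varepsilon)y_i+\varepsilon Y$. These points are deep. If the constant $C_1$ is large, Lemma A.7 shows that their nearest hubs form a walk in $H$.

A given hub is nearest to $y_i'$ with probability at most $C(\sigma u/\varepsilon)^d$. The expected cost of each step is therefore at most
$$1+C(\sigma u/\varepsilon)^d\,T/\sqrt L\le1+\varepsilon .$$
Joining the ends of the walk to $x$ and $y$ costs $\tilde O(\varepsilon/r_*)$. Some value of $Y$ thus gives a path as cheap as (9) requires.

Kept hubs are $\tilde O(R)$-dense in $\mathcal Z$, so $r_*\max D=\Delta+\tilde O(\varepsilon)$. Each node of $V^*$ is within $\sigma u$ of its representative. By Lemma A.5(a), only $\tilde O(n\varepsilon)$ nodes are outside $V^*$. Since $\tilde O(\varepsilon)\le w^{-1/3}$, the theorem follows. ∎

## B Proof of Theorems 4.2 and 4.3

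Put $f=\log(\lambda/\Delta)$ and $d_f=d_p/\Delta$. Theorem 4.1 says that $|\hat D-d_f|\le\rho^3$ on $V^*$.

**Lemma B.1.** *For $x,y\in\mathcal Z$ and $\delta=\|x-y\|$,*
$$d_f(x,y)=\delta\,e^{(f(x)+f(y))/2}\,(1+O(\delta^2)).$$

*Proof.* The integral $I$ of $e^f$ along the segment has the stated form, and $d_f\le I$. A path $\gamma$ that does better has Euclidean length $|\gamma|\le C\delta$. Let $b$ be its greatest distance from the segment. Then $|\gamma|\ge\sqrt{\delta^2+b^2}\ge\delta+cb^2/\delta$.

Let $\Pi$ be the nearest-point projection onto the segment, and let $\mu$ be the minimum of $e^f$ there. The map $\Pi$ is 1-Lipschitz and $\Pi\gamma$ covers the segment, so $\int_\gamma(e^{f\circ\Pi}-\mu)\ge I-\mu\delta$. Hence
$$\int_\gamma e^f\ge e^{-Cb}\big(I+\mu(|\gamma|-\delta)\big)\ge I\,e^{-Cb+cb^2/\delta^2}\ge I\,e^{-C\delta^2}.\qquad∎$$

**Lemma B.2.** *W.o.p., for every $x\in\mathcal Z$ and every unit vector $e$, there is a wedge $(v,a,b)$ with*
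$$\|a-x\|\le2q\eta,\qquad b-a=2\rho e+O(q\rho),\qquad \|v-a\|\in[\rho/2,2\rho],\qquad \|v-b\|-\|v-a\|\le q\rho^2 .$$

*Proof.* By a net argument, we may fix $x$ and $e$. The set $\mathcal Z\cap B(x,q\eta)$ contains $c(q\eta/\rho)^d=cq^{-23d}$ disjoint balls $B(y,10\rho)$. In each ball, consider the following three stages.

*Stage 1.* By time $\rho^{-d}$, the ball receives exactly $k+2$ nodes, in this order:

- a node $b\in B(y+\rho e,q\rho)$;
- a node $a\in B(y-\rho e,q\rho)$;
- $k-1$ nodes in $B(y,\rho/8)$;
- a node $v\in B(y,\rho/4)\setminus B(y,\rho/6)$ with $0<\|v-b\|-\|v-a\|\le q\rho^2$.

The last condition allows a slab of thickness $q\rho^2/2$ along the bisector of $a$ and $b$. So this stage has probability at least $cq^{2d}\cdot q\rho=cq^{2d+41}$. The nearest parent of $a$ is $b$. The parents of $v$ are $a$ and the $k-1$ central nodes.

The remaining stages place $v,a,b$ in $V^*$.

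*Stage 2.* For each $z\in\{v,a,b\}$, the ball $B(z,10u)$ receives no further node by time $T$. During $(T,2T]$ it receives exactly $J+1$ nodes $y_0,\dots,y_J$, in this order, with $y_j$ within $u/(100J)$ of $z+(J+1-j)ue/J$. This has conditional probability at least $J^{-CJ}\ge1/\sigma$. It creates the path $y_J\to\dots\to y_0$, so $y_J$ is certified by (R3). Since $k\ge2$, the node $z$ is also a parent of $y_J$.

*Stage 3.* For each of the three nodes $y_J$, the event of Lemma A.2 occurs with $s=2T$ and $r=u/(2J)$. This has conditional probability $1-o(1)$. Each $y_J$ is then a deep hub, so $v,a,b\in V^*$.

The events for different balls are independent. The expected number of balls completing all stages is at least $cq^{41-21d}/\sigma\ge c/(q\sigma)$, which grows polynomially in $n$. So w.o.p. some ball completes them. ∎

**Lemma B.3.** *W.o.p., every stride satisfies $g(x,y)=f(y)-f(x)+\tilde O(\eta\sqrt q)$.*

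*Proof.* Consider a wedge satisfying the first two admissibility conditions. Let $e$ and $e'$ be the unit vectors along $y-x$ and $b-a$. Lemma B.1 gives
$$\hat D(a,b)=e^{f(x)}\|a-b\|(1+\tilde O(\eta)),$$
$$\hat D(a,y)-\hat D(b,y)=e^{f(x)}\big(\|a-y\|-\|b-y\|\big)+\tilde O(\eta\rho+\eta^3).$$
From every point of the segment $[a,b]$, the direction to $y$ is $e+\tilde O(q)$. Since $\eta^3/\rho=q^8$, we get
$$\frac{\hat D(a,y)-\hat D(b,y)}{\hat D(a,b)}=\langle e,e'\rangle+\tilde O(q).\tag{10}$$
Every admissible wedge thus has $\|e-e'\|\lesssim\sqrt q$. For the wedge of Lemma B.2, the distance bounds have no factor $\Lambda$, so the error in (10) is $O(q)$. That wedge is therefore admissible.

For any admissible wedge, Lemma B.1 gives
$$2\log\frac{\hat D(v,b)}{\hat D(v,a)}=2\log\frac{\|v-b\|}{\|v-a\|}+f(b)-f(a)+\tilde O(\rho^2).$$
The first term on the right is nonnegative by (1). It is $O(q\rho)$ for the wedge of Lemma B.2. Moreover,
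$$f(b)-f(a)=\|a-b\|\big(\langle\nabla f(x),e\rangle+\tilde O(\sqrt q)\big),\qquad \frac{\hat D(x,y)}{\hat D(a,b)}=\frac{\|x-y\|}{\|a-b\|}(1+\tilde O(\eta)).$$
The minimum in (2) is consequently $\langle\nabla f(x),y-x\rangle+\tilde O(\eta\sqrt q)$. The inner product equals $f(y)-f(x)+O(\eta^2)$. ∎

*Proof of Theorem 4.2.* We first show that any $x,y\in V^*$ are joined by $O(1/\eta)$ strides of total Euclidean length at most $\|x-y\|+O(\eta)$. If the integral of $e^f$ over $[x,y]$ is at least $10\eta$, cut the segment into pieces on which it lies between $\eta$ and $1.2\eta$. Move each cut point by $\tilde O(R)\le\rho^3$ to a node of $V^*$. By Lemma B.1, consecutive nodes form strides. If the segment is shorter, detour through a node at distance about $C\eta$.

Summing Lemma B.3 along $O(1/\eta)$ strides gives $\hat f(v)=f(v)-f(o)+\tilde O(\sqrt q)$. Finally,
$$\sqrt q=n^{-(1+o(1))/(2880d^3(d+1))},$$
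and $2880d^3(d+1)\le4320d^4$. Thus $\tilde O(\sqrt q)\le n^{-c_d}$. ∎

*Proof of Theorem 4.3.* Let $\alpha=e^{f(o)}\in[c,C]$. Each stride receives the length $\alpha\|x-y\|(1+\tilde O(\sqrt q))$. By the triangle inequality and the chains just constructed, all shortest-path distances equal $\alpha\|x-y\|+\tilde O(\sqrt q)$.

Let $Y$ be the centered matrix of the vectors $\alpha z_v$, $v\in V^*$. Double-centering the squared estimated distances gives a matrix within Frobenius distance $\tilde O(n\sqrt q)$ of $YY^\top$. Classical scaling returns $X$ such that $XX^\top$ is the nearest positive semidefinite matrix of rank at most $d$. Hence $\|XX^\top-YY^\top\|_F\lesssim n\sqrt q$.

Write $U=XX^\top$ and $V=YY^\top$, and let $\|\cdot\|_*$ be the nuclear norm. The inequality of Powers and Størmer (1970) states that $\|U^{1/2}-V^{1/2}\|_F^2\le\|U-V\|_*$ for positive semidefinite $U,V$. Therefore
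$$\min_{P^\top P=I}\|X-YP\|_F^2=\operatorname{tr}U+\operatorname{tr}V-2\|U^{1/2}V^{1/2}\|_*\le\|U-V\|_*\le\sqrt{2d}\,\|U-V\|_F\lesssim n\sqrt q .$$
Each of the at most $nw^{-1/3}$ remaining nodes adds $O(1)$ to the squared error, and recentering cannot increase it. Dividing by $n\alpha^2$ proves the theorem. ∎

## C Proof of Theorem 4.5

Let $\delta=1/(16k(k+1)\log n)$ and $\varphi(x)=x+\delta x^2$. Let the $z_t$ be uniform on $[0,1]$, and put $z_t'=\varphi(z_t)$. Both models satisfy Assumptions 1–3 with $A=2$ for large $n$.

Fix $t\ge k+2$ and condition on $z_t=x$. Let $r_1<r_2<\cdots$ be the distances from $x$ to its predecessors. We have $|\varphi(x)-\varphi(y)|=|x-y|(1+\delta(x+y))$. So the parents of $t$ can differ in the two models only if
$$r_k(1+2\delta x+\delta r_k)\ge r_{k+1}(1+2\delta x-\delta r_{k+1}),$$
which implies $r_{k+1}-r_k\le2\delta r_{k+1}^2$.

Let $U_j$ be the length of $[x-r_j,x+r_j]\cap[0,1]$. These are the order statistics of $t-1$ uniform variables, and the last inequality implies $U_{k+1}-U_k\le4\delta U_{k+1}^2$. Given $U_{k+1}$, the ratio $U_k/U_{k+1}$ is the maximum of $k$ uniform variables. The parents therefore differ with probability at most
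$$4k\delta\,\mathbb E[U_{k+1}]=4k(k+1)\delta/t .$$
Summing over $t$, the two labeled graphs coincide with probability at least $3/4$.

By the law of large numbers, with probability $1-o(1)$ the centered vectors $C_nZ$ and $C_nZ'$ have norms of order $\sqrt n$, and the lines they span make an angle of at least $c\delta$. Here we use that $x^2$ is not an affine function of $x$.

When the graphs coincide, the estimator returns the same $\hat Z$ in both models. The line through $C_n\hat Z$ makes an angle of at least $c\delta/2$ with one of the two lines, unless $C_n\hat Z=0$. In either case the error is at least $c'\delta^2$ in one of the models. The two failure probabilities thus sum to at least $3/4-o(1)$, and one of them is at least $1/3$. ∎

## D Technical Remarks

**Remark (Assumptions).** We need a Lipschitz gradient of $\log p$, where Sato (2023) needs only a bounded one. We need neither a smooth boundary nor any assumption on a stationary distribution.

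**Limitation (Rate).** The exponent $c_d$ is small and has not been optimized. The guarantees are asymptotic, and we report no experiments. For $d=1$ we prove only the lower bound.

**Limitation (Architecture).** The GNN of Corollary 4.4 uses distinct random identifiers and messages that grow with $n$. Sato's construction has fixed width for a fixed accuracy. We do not prove that refinement here.

**Limitation (One Link).** For $k=1$ the graph is a tree, and removing its long arcs disconnects it. Lemma A.5(b) uses the second parent to prevent this, so our method does not extend to that case.
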